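# How many mismatched memory patterns Hebbian synapses can store: bounds for every retrieval dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed Hopfield model a fraction $p$ of each memory pattern is Gaussian and the rest is binary. Leuzzi, Patti and Ricci-Tersenghi obtained for it the replica symmetric capacity $0.1379\,(1-p)^2$. We ask how far this law can be improved when the Hebb matrix is kept and the retrieval dynamics is arbitrary. A pattern counts as stored if every cue in some Hamming ball around its sign vector is mapped into a ball smaller by a fixed factor. When all patterns share their binary sites and the synapses are exact, error-free retrieval has a sharp threshold at load $1-p$. With Gaussian synaptic noise of fixed relative size, we determine the optimal capacity as $p\to1$ up to constant factors. It is of order $1-p$ for shared binary sites, and of order $(1-p)^{4/3}$ when the binary entries are scattered independently. Both orders are attained by an analog network built on a spectral projector of the synaptic matrix. The worst-case basins we guarantee for it shrink as $p\to1$, but it also retrieves from random cues of any fixed positive overlap.

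## I. Introduction

The Hopfield model [1] stores $P=\lfloor\alpha N\rfloor$ patterns $\xi^\mu\in\mathbb R^N$ in the couplings of $N$ Ising neurons:

$$H(s)=-\frac12\sum_{i\ne j}J_{ij}s_is_j,\qquad J=\frac1N\,\Xi\,\Xi^{T}. \tag{1}$$

Here $\Xi$ is the $N\times P$ matrix whose columns are the patterns. For binary patterns, replica theory predicts retrieval up to $\alpha\simeq0.138$ [2].

Gaussian patterns behave differently. A rotation $\Xi\to\Xi O$ changes neither $J$ nor the law of $\Xi$, so the couplings do not distinguish the patterns from their linear combinations. The consequences for the Gibbs measure were studied for two patterns in [3], and recently at positive load in [4].

Following work on general priors [6], Leuzzi, Patti and Ricci-Tersenghi [5] considered patterns with a fraction $p$ of Gaussian entries and a fraction $1-p$ of binary ones. Their replica symmetric capacity at zero temperature is

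$$\alpha_c(p)=0.1379\,(1-p)^2 . \tag{2}$$

They attribute its collapse to the approach of rotational symmetry. Equation (2) concerns one Hamiltonian, however, while the symmetry is a property of the synapses. We ask how much of the loss is due to the synapses, and how much could be recovered by reading them in a better way.

The recent solutions of the Hopfield free energy [4,7] concern the Hamiltonian (1), so they do not address this question. For binary patterns, retrieval is known to improve with the projection rule [8] and with non-monotonic neurons [9]. Sussmann [10] studied when the Hebb matrix determines binary patterns, and a theorem of Odlyzko [11] shows that their span does so for $\alpha<1$. Recovering $\Xi$ from a noisy $J$ without a cue is the problem of extensive-rank matrix factorization, analyzed in [12,13] mainly by mean-field and numerical methods. We know of no earlier bound for the mixed model that covers every dynamics and every basin radius.

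In Sec. II we define the optimal capacity and give its scaling as $p\to1$ (Theorem 1). The scaling depends on where the binary entries are placed, which the replica symmetric equations do not detect. We then give the sharp threshold for the arrangement used in [5] (Theorem 2) and an upper bound for scattered binary entries (Theorem 3). In Sec. III we construct retrieval rules of matching order (Theorems 4 and 5). The proofs are in the Appendices.

## II. The mixed Hopfield model with an arbitrary retrieval rule

### A. Basins of attraction and storage capacity

Put $\epsilon=1-p$ and let $\gamma$ be the standard Gaussian law. The entries of $\Xi$ are independent, in one of two arrangements.

- **Common sites.** A fixed set of $K=\lfloor\epsilon N\rfloor$ rows has uniform $\pm1$ entries, and the other rows have law $\gamma$. This is the arrangement used in the calculations of [5].
- **Scattered entries.** Every entry has law $\nu=p\gamma+\frac\epsilon2(\delta_1+\delta_{-1})$.

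The replica symmetric equations involve only the site-averaged law of the retrieved pattern, so they give (2) in both cases.

We allow static synaptic noise, as in Sompolinsky's model [16]:

$$Y=J+\eta W. \tag{3}$$

The matrix $W$ is symmetric and independent of $\Xi$. Its entries with $i\le j$ are independent centered Gaussians of variance $(1+\delta_{ij})/N$. A typical coupling has size $\sqrt{\alpha/N}$, so noise of *relative size* $\kappa$ means $\eta=\kappa\sqrt\alpha$.

The Ising configuration representing pattern $\mu$ is $\sigma^\mu=\operatorname{sgn}\xi^\mu$, with $\operatorname{sgn}0=1$. Let $d$ be the Hamming distance divided by $N$.

A *retrieval rule* is any measurable map $R(Y,s)\in\{\pm1\}^N$ of the synapses and a cue $s\in\{\pm1\}^N$. It may depend on the model parameters, including the set of common sites, and on an independent random seed. Its running time is unrestricted.

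**Definition.** Let $0\le\rho<r\le1/4$. A configuration $\sigma$ is *$(r,\rho)$-stored* if

$$d(s,\sigma)\le r\quad\Longrightarrow\quad d\big(R(Y,s),\sigma\big)\le\rho . \tag{4}$$

We write $f_N$ for the expected fraction of the $\sigma^\mu$ that are stored. By exchangeability, it equals the probability that $\sigma^1$ is stored.

This definition covers energy wells. Suppose an energy built from $Y$ attains its minimum over the ball of radius $3r$ around $\sigma$ only within distance $\rho$ of $\sigma$. Then minimizing it over the ball of radius $2r$ around the cue gives (4).

It matters that (4) holds for *every* cue in the ball. At small load, projecting on the span of the patterns removes most random errors even when $p=1$. Our bounds do not exclude this kind of filtering, which leaves errors within the span uncorrected.

Fix a contraction factor $\lambda\in(0,1)$. The *optimal capacity* $\alpha^*(p)$ is the supremum of the loads at which some $r\in(0,1/4]$ and some sequence of rules achieve $\limsup_N f_N\ge1/2$ with $\rho=\lambda r$. The limit $N\to\infty$ is always taken first, with $r$ fixed. The abbreviation w.h.p. means with probability tending to one in this limit.

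**Theorem 1.** *Fix $\lambda\in(0,1)$ and a relative noise $\kappa>0$. There are $c,C>0$, depending only on $\lambda$ and $\kappa$, such that for all $p<1$ close enough to $1$,*

$$
\begin{aligned}
c\,(1-p)&\le\alpha^*(p)\le 4\,(1-p)&&\text{for common sites},\\
c\,(1-p)^{4/3}&\le\alpha^*(p)\le C\,(1-p)^{4/3}&&\text{for scattered entries}.
\end{aligned}
$$

The upper bounds follow from Theorems 2 and 3, and the lower bounds from Theorem 4.

The upper bounds use only one property of the rule. If two stored configurations are at distance at most $2r-2/N$, some cue lies within $r$ of both. Its image lies within $\rho$ of both, so their distance is at most $2\rho$. This gives the following.

**Gap property.** *Fix a closed subinterval of $(2\rho,2r)$. For large $N$, no two stored configurations have their distance in it.*

### B. Common binary sites

For $\alpha>1-p$ define

$$\rho^*(\alpha,p)=\frac p\pi\arccos\sqrt{\frac{1-p}{\alpha}} . \tag{5}$$

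**Theorem 2.** *Consider common sites, with $0<p\le1$.*

*(a) If $\eta=0$, $\alpha<1-p$ and $r<1/4$, some rule $(r,0)$-stores all the patterns w.h.p.*

*(b) If $\eta\ge0$, $\alpha>1-p$ and $\rho<\min(r,\rho^*)$, then $f_N\to0$ for every sequence of rules. At $p=1$ this holds for all $\rho<r$ and all $P\to\infty$ with $P=O(N)$.*

Thus the exact Hebb matrix of [5] supports error-free retrieval below $\alpha=1-p$ and not above it. At $p=0.8$ this threshold is $0.2$, while (2) gives $0.0055$.

Part (a) is a short consequence of Odlyzko's theorem. Part (b) comes from the rotations of the $P-K$ directions on which the binary rows vanish, which remain an exact symmetry.

The last sentence of (b) bears on the sub-extensive regime left open in [5]. However slowly the number of Gaussian patterns diverges, no dynamics gives a typical pattern a basin in the sense of (4).

If $p\ge3/4$ and $\alpha\ge4(1-p)$, then $\rho^*\ge p/3\ge1/4$. This proves the first upper bound of Theorem 1.

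### C. Scattered binary entries

With scattered entries no exact continuous symmetry survives. We use instead the relative entropy from a Gaussian model.

**Theorem 3.** *Consider scattered entries and fix $\lambda,f_0\in(0,1)$. There are $C_1,\epsilon_0>0$ with the following property. Suppose that $0<\epsilon\le\epsilon_0$, $\epsilon^{3/4}\le\eta_1\le1$, and*

$$\eta\ge\eta_1,\qquad \alpha\ge C_1\,\frac{\epsilon^2}{\eta_1}. \tag{6}$$

*Then for every $r\in(0,1/4]$ and every sequence of rules, $\limsup_N f_N\le f_0$ at accuracy $\rho=\lambda r$.*

The idea is as follows. Noise of strength $\eta$ blurs the pattern entries by about $\eta$. A spike of mass $\epsilon$ and width $\eta$ on a Gaussian background has relative entropy of order $\epsilon^2/\eta$. The $NP$ entries therefore provide about $NP\epsilon^2/\eta$ nats with which to break the symmetry.

On the other hand, a set with the gap property occupies a fraction $e^{-cP}$ of the sphere of possible patterns, at a rate that does not depend on $r$. Placing a positive fraction of the patterns in such a set costs of order $P^2$ nats. Appendix C makes this comparison rigorous. Measuring the breaking of rotational symmetry by the relative entropy from the Gaussian is an idea from independent component analysis [14].

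For relative noise $\kappa$, take $\alpha_1=(C_1\epsilon^2/\kappa)^{2/3}$ and $\eta_1=\kappa\sqrt{\alpha_1}$. Then $\alpha_1=C_1\epsilon^2/\eta_1$, and $\eta_1$ lies in $[\epsilon^{3/4},1]$ for small $\epsilon$. Every $\alpha\ge\alpha_1$ satisfies (6). With $f_0=1/4$, this proves the second upper bound of Theorem 1.

If instead $\eta\in(0,1]$ stays fixed as $p\to1$, Theorem 3 bounds the capacity by $C_1(1-p)^2/\eta$. For scattered entries and noise of fixed absolute size, no dynamics improves on the exponent in (2).

## III. Retrieval dynamics

Let $\hat V$ be the span of the $P$ leading eigenvectors of $Y$, and let $\hat\Pi$ be the orthogonal projector on it. For $\eta=0$ this is the matrix of the projection rule [8]. Set

$$\delta=\epsilon^{2/3}\ \ \text{(scattered entries)},\qquad \delta=\epsilon^{1/2}\ \ \text{(common sites)} .$$

Let $\chi$ be the odd function equal to $t$ on $[0,1]$, to $2-t$ on $[1,2]$, and to $0$ beyond. Define

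$$\psi(x)=\chi\Big(\frac{x-1}{\delta}\Big)+\chi\Big(\frac{x+1}{\delta}\Big).$$

The network has analog states $x_t\in\hat V$ and evolves by

$$x_{t+1}=\hat\Pi\Big[x_t-\frac\delta\epsilon\,\psi(x_t)\Big]. \tag{7}$$

Its output is $\operatorname{sgn}x_t$. The function $\psi$ acts entrywise. For common sites it is replaced by zero on the Gaussian sites.

Each neuron is thus linear except in two narrow windows around $\pm1$, where its response is strongly non-monotonic. Alternating a nonlinearity with a projection is the scheme of fixed-point independent component analysis [15]. The capacity here comes from the width and gain of the windows.

Write $|x|$ for the Euclidean norm, and $\|x\|=|x|/\sqrt N$ for $x\in\mathbb R^N$. There are two ways to start from a cue $s$.

- The *linear start* is $x_0=\hat\Pi s/\|\hat\Pi s\|$.
- The *nearest start* is an $x_0\in\hat V$ with $\|x_0\|=1$ that minimizes $d(\operatorname{sgn}x_0,s)$.

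**Theorem 4.** *Fix $\kappa\ge0$, $\lambda\in(0,1)$ and $m_0\in(0,1]$. There are $c_1,c_2,\epsilon_0>0$ such that the following hold w.h.p., in either arrangement, when $0<\epsilon\le\epsilon_0$, $\alpha\le c_1\delta^2$, $\eta=\kappa\sqrt\alpha$ and $r=c_2\delta$.*

*(a) For every $\mu$ and every cue with $d(s,\sigma^\mu)\le r$, the dynamics (7) with the nearest start satisfies $d(\operatorname{sgn}x_t,\sigma^\mu)\le\lambda r$ for all $t\ge1$.*

*(b) Fix $\mu$ and flip each spin of $\sigma^\mu$ independently with probability $(1-m_0)/2$. From this cue, the same conclusion holds with the linear start.*

Since $\delta^2$ equals $\epsilon^{4/3}$ or $\epsilon$, part (a) proves both lower bounds of Theorem 1. Part (b) uses only a diagonalization and matrix-vector products. We do not claim that the nearest start can be computed efficiently.

The radius in part (a) tends to zero as $p\to1$. The exponent $4/3$ does not depend on this: a rule based on exhaustive search achieves a fixed radius at the cost of at most a logarithm.

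**Theorem 5.** *Consider scattered entries, with relative noise $\kappa\ge0$ and radius $r\in(0,1/4)$ fixed. There are $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $\alpha\le c\,\epsilon^{4/3}/\ln(1/\epsilon)$, some rule $(r,C\epsilon^{2/3})$-stores all the patterns w.h.p.*

## IV. Conclusions

The Hebb matrix of the mixed model holds more patterns than (2) suggests, by a factor that diverges as $p\to1$. With synaptic noise of fixed relative size, the best possible exponent is $1$ for common binary sites and $4/3$ for scattered ones. Within these limits, the symmetry mechanism proposed in [5] obstructs every retrieval dynamics.

The constants in Theorem 1 do not match, and we have not shown that $\alpha^*(p)/(1-p)^{4/3}$ converges in the scattered case. We also do not know whether an efficient rule attains a fixed worst-case radius near that load.

## Appendix A: Angles and forbidden distances

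Throughout the Appendices, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $N,\epsilon,\alpha,\eta$ or $r$. In this Appendix $\alpha\le1/4$, $\epsilon\le1/2$, and

$$\zeta=\epsilon+\alpha\ln(1/\alpha).$$

We use the relative Vapnik–Chervonenkis inequality [18, Thm. 5.1]. Consider $N$ i.i.d. points and a class of sets that cuts out at most $\mathcal S$ subsets of any $2N$ points. Let $h$ be the probability of a set and $h_N$ its empirical frequency. With probability at least $1-2b$, every set in the class satisfies

$$|h_N-h|\le2\sqrt{\max(h,h_N)\ln(4\mathcal S/b)/N}.$$

For Boolean combinations of at most four half-spaces in dimension at most $2P$, Sauer's lemma gives $\ln\mathcal S\le CP\ln(1/\alpha)$. Taking $b=e^{-P}$, we get w.h.p., uniformly over such sets,

$$|h_N-h|\le C\sqrt{\max(h,h_N)\,\alpha\ln(1/\alpha)} . \tag{A1}$$

The first lemma is a variant of the hyperplane tessellation estimates of Plan and Vershynin [19].

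**Lemma 1.** *Let $Z$ be an $N\times n$ matrix with independent entries, $2\le n\le2P$. Assume one of the following.*

*(i) The rows are identically distributed. Each entry is drawn from $\gamma$ with probability at least $1-\epsilon$, and otherwise from a symmetric law of variance one.*

*(ii) A fixed set of at least $(1-\epsilon)N$ rows is standard Gaussian.*

*For each $\tau>0$ there is $C_\tau$ such that w.h.p., for all nonzero $u,u'$,*

$$\Big|d(\operatorname{sgn}Zu,\operatorname{sgn}Zu')-\frac{\angle(u,u')}\pi\Big|\le\tau\,\frac{\angle(u,u')}\pi+C_\tau\zeta . \tag{A2}$$

*Proof.* In case (i), let $z$ be a row. Let $F$ be a $2\times n$ matrix whose orthonormal rows span a plane containing $u$ and $u'$. Condition on the set $S$ of non-Gaussian coordinates of $z$ and on their values. Then $Fz$ is Gaussian with mean $m=F_Sz_S$ and covariance $\mathbb 1-\Gamma$, where $\Gamma=F_SF_S^T$.

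We have $\mathbb E(|m|^2+\operatorname{tr}\Gamma)\le4\epsilon$. Hence $|m|^2+\operatorname{tr}\Gamma\le t$ except with probability $4\epsilon/t$. For $t=t(\tau)$ small enough, the polar angle of $Fz$ then has a density within a factor $1\pm\tau/2$ of the uniform one.

The signs of $z\cdot u$ and $z\cdot u'$ differ on two wedges of total angle $2\angle(u,u')$. So the probability $h$ that they differ satisfies (A2) with $\tau/2$ in place of $\tau$. For any $\tau'>0$, the right side of (A1) is at most $\tau'\max(h,h_N)+C_{\tau'}\alpha\ln(1/\alpha)$. A small $\tau'$ gives (A2).

In case (ii), apply the same argument to the Gaussian rows, for which $h=\angle(u,u')/\pi$. The other rows change $d$ by at most $\epsilon$. ∎

The second lemma is an elementary spherical form of the principle that sets with forbidden distances are exponentially small [17]. We need a rate that depends only on the ratio $b/a$.

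**Lemma 2.** *Let $n\ge3$ and $0<a<b\le\sqrt2$. Suppose a measurable subset $A$ of the unit sphere of $\mathbb R^n$ has no two points at Euclidean distance in $[a,b]$. Then its normalized measure satisfies*

$$|A|\le\Big(\frac{2ab}{a^2+b^2}\Big)^{n-2}.$$

*Proof.* Put $t=\frac12\sqrt{a^2+b^2}\le1$ and $\tau=(b^2-a^2)/(b^2+a^2)$. Cut the sphere by a uniformly oriented affine hyperplane, so that the section $\Sigma$ has radius $t$. Then $|A|$ is the expected relative measure of $A$ in $\Sigma$.

Two points of $\Sigma$ whose directions from its center have inner product $q$ are at distance $t\sqrt{2-2q}$. This lies in $[a,b]$ exactly when $|q|\le\tau$. So if $A$ meets $\Sigma$, it avoids the band $|q|\le\tau$ defined by any one of its points in $\Sigma$.

The density of $q$ is proportional to $(1-q^2)^{(n-4)/2}$. On $q\ge\tau$, substitute $1-q^2=(1-\tau^2)(1-y^2)$ with $y\in[0,1]$. Then $y\le q$, so $dq\le(1-\tau^2)\,dy$. The region $|q|>\tau$ therefore has measure at most $(1-\tau^2)^{(n-2)/2}$, which is the stated bound. ∎

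## Appendix B: The threshold for common binary sites

We prove Theorem 2. Let $B$ be the $K\times P$ binary block of $\Xi$, and $G$ its Gaussian block.

**Part (a).** Odlyzko's theorem [11] concerns $P\le K-10K/\ln K$ independent uniform vectors in $\{\pm1\}^K$. It shows that, with probability tending to one, their span contains no $\pm1$ vector other than themselves and their negatives.

This applies to the columns of $B$, because $P/K\to\alpha/\epsilon<1$. Moreover, $B$ has full column rank w.h.p. [20]. The range of $J$ is the span of the patterns. Hence the only vectors in this range with entries $\pm1$ on all binary sites are the $\pm\xi^\mu$.

The rule lists their sign vectors and returns the one closest to the cue. By Hoeffding's inequality, the listed vectors are w.h.p. at mutual distance at least $1/2-o(1)$. Every cue within $r<1/4$ of $\sigma^\mu$ is therefore mapped to $\sigma^\mu$.

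**Part (b).** By fixing the best seed, we may assume the rule is deterministic.

Let $a$ be the projection of $e_1\in\mathbb R^P$ on the row space of $B$. If $p=1$, then $a=0$. Otherwise, let $b$ be the first column of $B$ and $B'$ the remaining columns. The Sherman–Morrison formula gives

$$|a|^2=\frac q{1+q},\qquad q=b^T(B'B'^T)^{-1}b .$$

By the Bai–Yin theorem [20], the smallest eigenvalue of $B'B'^T$ is of order $N$. So $q-\operatorname{tr}(B'B'^T)^{-1}\to0$ in probability. By the Marchenko–Pastur law, the trace tends to $\epsilon/(\alpha-\epsilon)$. Thus $|a|^2\to\epsilon/\alpha$.

Consider the sphere
$$\Sigma=\{u:|u|=1,\ Bu=Be_1\}.$$
It is centered at $a$ and has dimension at least $P-K-1$. Angles between its points, seen from the origin, take every value in $[0,2\arccos|a|]$.

Given $B$, let $O$ be Haar distributed among the orthogonal maps that fix the row space of $B$ pointwise. Then $\Xi O$ has the same law and the same Hebb matrix as $\Xi$, and $Oe_1$ is uniform on $\Sigma$. Therefore the set

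$$A=\{u\in\Sigma:\operatorname{sgn}\Xi u\text{ is stored}\}$$

has expected relative measure $f_N$. Suppose that $f_N\ge f_0>0$ along a subsequence. Then $|A|\ge f_0/2$ with probability at least $f_0/2$.

Choose $\phi$ with $2\rho<p\phi/\pi<2\min(r,\rho^*)$. Then $\phi<2\arccos|a|$ w.h.p. Given $B$, and independently of $G$ and $W$, draw $u,u'$ at angle $\phi$, each uniform on $\Sigma$.

The configurations $\operatorname{sgn}\Xi u$ and $\operatorname{sgn}\Xi u'$ agree on the binary sites. On the Gaussian sites they differ independently, with probability $\phi/\pi$. Their distance is thus $p\phi/\pi+o(1)$ w.h.p.

On the event $|A|\ge f_0/2$, concentration of measure on $\Sigma$ shows that $u,u'$ lie within $P^{-1/4}$ of points $v,v'\in A$, with conditional probability $1-o(1)$.

Since $\|G\|_{\rm op}=O(\sqrt N)$ w.h.p., only $O(NP^{-1/4})$ entries of $G(u-v)$ exceed $P^{-1/8}$ in absolute value. Only $o(N)$ entries of $Gu$ are that small. Replacing $u$ by $v$ therefore changes $o(N)$ signs, and the same holds for $u'$ and $v'$.

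With positive probability we obtain two stored configurations at distance $p\phi/\pi+o(1)$. This contradicts the gap property. At $p=1$ we used only $P\to\infty$ and $P=O(N)$. ∎

## Appendix C: Relative entropy of the model with scattered entries

We prove Theorem 3. Let $D$ denote relative entropy. For any two laws and any event $E$, data processing gives

$$\mathbb P(E)\ln\frac1{\mathbb Q(E)}\le D(\mathbb P\|\mathbb Q)+\ln2 . \tag{C1}$$

A rule for a given load and noise yields a rule for any smaller load and noise: add fresh patterns and fresh noise to $Y$, and then apply the original rule. This preserves the probability that $\sigma^1$ is stored.

We may therefore assume $\eta=\eta_1$ and $\alpha=C_1\epsilon^2/\eta$, and then fix the best seed. Note that $\alpha\le C_1\epsilon^{5/4}$. Once $\epsilon_0$ is small in terms of $C_1$, we have $\zeta\le2\epsilon$.

### 1. Basins narrower than the noise

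Let $r\le1/20$. Choose $t$ with $\nu([-t,t])=2(1+\lambda)r$. Since $p\ge1/2$, we have $t<1$ and $t\le Cr$. Put $S=\{i:|\xi^1_i|\le t\}$.

Let $J^0$ be the Hebb matrix obtained by setting $\xi^1_i=0$ for $i\in S$. Compare the law $\mathbb P$ of $(\Xi,J+\eta W)$ with the law $\mathbb Q$ of $(\Xi,J^0+\eta W)$. The density of $W$ is proportional to $\exp(-\frac N4\operatorname{tr}W^2)$, so

$$D(\mathbb P\|\mathbb Q)=\frac N{4\eta^2}\,\mathbb E\|J-J^0\|_F^2\le\frac{\mathbb E\big[|\xi^1_S|^2|\xi^1|^2\big]}{2N\eta^2}\le\frac{CNr^3}{\eta^2}.$$

Under $\mathbb Q$, the signs $(\sigma^1_i)_{i\in S}$ are uniform, given the synapses and all the rest of $\Xi$. Except with probability $2e^{-c_\lambda rN}$, the number $|S|/2N$ is within $(1-\lambda)r/4$ of $(1+\lambda)r$, the midpoint of $(2\lambda r,2r)$.

Suppose this holds and that some choice of the signs gives a stored configuration. By the gap property, the distance from it to any other stored choice differs from $|S|/2N$ by at least $(1-\lambda)r/4$. Hoeffding's inequality then gives

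$$\mathbb Q(\sigma^1\text{ is stored})\le4e^{-c_\lambda rN}.$$

By (C1), $\limsup f_N\le C_\lambda r^2/\eta^2$. This proves the theorem for $r\le c_0\eta$, with a constant $c_0=c_0(\lambda,f_0)\le1/20$. From now on, $c_0\eta<r\le1/4$.

### 2. Comparison with Gaussian patterns

Let $I$ be the interval of length $\eta$ centered at $\sqrt{1-\eta^2/12}$. It contains $1$ and lies in $[0.4,1.5]$. Let $U$ be the uniform law on $I\cup(-I)$, and put $\tilde\nu=p\gamma+\epsilon U$. This law is symmetric and has variance one. Bounding relative entropy by the $\chi^2$ divergence gives

$$D(\tilde\nu\|\gamma)\le\epsilon^2\int\Big(\frac{dU}{d\gamma}\Big)^2d\gamma\le\frac{C\epsilon^2}\eta . \tag{C2}$$

Couple $\xi\sim\nu$ and $\tilde\xi\sim\tilde\nu$ through their quantiles. The two distribution functions agree outside $\pm I$. So either $\xi=\tilde\xi$, or both lie in the same one of these two intervals. In particular, they have the same sign.

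On $\pm I$ the distribution functions differ by at most $\epsilon/2$, and the density of $\tilde\nu$ is bounded below by a constant. Hence $|\xi-\tilde\xi|\le C\epsilon$. The two intervals have total probability at most $\eta+\epsilon\le2\eta$, so

$$w^2:=\mathbb E(\xi-\tilde\xi)^2\le C\epsilon^2\eta . \tag{C3}$$

Apply this coupling independently to all entries. This defines $\tilde\Xi$ and $\tilde J=\tilde\Xi\tilde\Xi^T/N$. For $i\ne j$,

$$\mathbb E(J_{ij}-\tilde J_{ij})^2=\frac{2P}{N^2}\Big[1-\big(1-\tfrac12w^2\big)^2\Big]\le\frac{2Pw^2}{N^2}.$$

For $i=j$ the expectation is $O(P/N^2)$, because the two laws have the same variance.

Now let $\mathbb P$ be the law of $(\tilde\Xi,Y)$, where $Y$ is still built from the true patterns. Let $\mathbb Q$ be the law of $(G,\,GG^T/N+\eta W)$, with $G$ a standard Gaussian $N\times P$ matrix. The chain rule and convexity of relative entropy give

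$$D(\mathbb P\|\mathbb Q)\le NP\,D(\tilde\nu\|\gamma)+\frac N{4\eta^2}\,\mathbb E\|J-\tilde J\|_F^2\le C_2\,NP\,\frac{\epsilon^2}\eta+O(N), \tag{C4}$$

where $C_2$ is an absolute constant.

### 3. The cost of storing Gaussian patterns

Fix $\lambda<\lambda_1<\lambda_2<\lambda_3<\lambda_4<1$. Call an $N\times P$ matrix $Z$ *regular* if, for all unit vectors $u,u'$,

$$\angle(u,u')\in[2\pi\lambda_2r,\,2\pi\lambda_3r]\ \Longrightarrow\ d(\operatorname{sgn}Zu,\operatorname{sgn}Zu')\in[2\lambda_1r,\,2\lambda_4r].$$

Regularity is unchanged by $Z\to ZO$ for orthogonal $O$. We have $r\ge c_0\epsilon^{3/4}$ and $\zeta\le2\epsilon$. For small $\epsilon_0$, Lemma 1 therefore shows that $\tilde\Xi$ is regular w.h.p.

Put $k=\lceil f_0P/2\rceil$. Let $E$ be the set of pairs $(Z,Y)$ such that $Z$ is regular and at least $k$ of its columns have stored sign vectors. Suppose $f_N\ge f_0$ along a subsequence. Since $\tilde\Xi$ and $\Xi$ have the same signs,

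$$\mathbb P(E)\ge f_0/2-o(1). \tag{C5}$$

Under $\mathbb Q$ we may replace $G$ by $GO$, with $O$ Haar orthogonal and independent of $(G,W)$. This leaves the synapses unchanged. Condition on $W$ and on a regular $G$, and let $A$ be the set of unit vectors $u$ for which $\operatorname{sgn}Gu$ is stored.

By the gap property, $A$ has no two points at Euclidean distance in $[a,b]$, where

$$a=2\sin(\pi\lambda_2r),\qquad b=2\sin(\pi\lambda_3r)\le\sqrt2 .$$

The ratio $b/a$ is bounded away from $1$, uniformly in $r\le1/4$. So $2ab/(a^2+b^2)\le e^{-\ell}$ for some $\ell=\ell(\lambda)>0$.

Reveal $k$ specified columns of $O$ one at a time. Given the earlier ones, each is uniform on the unit sphere of a subspace of dimension at least $P-k+1$. Lemma 2 applies to the intersection of $A$ with that sphere. A union bound over the choice of columns gives

$$\mathbb Q(E)\le2^Pe^{-\ell k(P-k-1)}\le e^{-\ell f_0P^2/5} \tag{C6}$$

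for large $N$.

Inserting (C4)–(C6) into (C1) yields $\ell f_0^2\alpha/10\le C_2\epsilon^2/\eta$. This is false if $C_1>10C_2/(\ell f_0^2)$. We choose such a $C_1$ first, and then $\epsilon_0$. ∎

## Appendix D: Stability of the retrieval states

We prove Theorem 4. In this Appendix the constants $C$ are absolute. Let $\theta>0$ be small in terms of $\lambda$. Choose $c_1$ so that $(1+\kappa)\sqrt{c_1}\le m_0\theta^2$. Then

$$\eta+\sqrt\alpha\le m_0\theta^2\delta . \tag{D1}$$

Choose $\epsilon_0$ so that $\delta\le1/4$, $\epsilon^{1/3}\le\theta^2$ and $\zeta\le\theta^2\delta$.

### 1. The leading eigenspace

Let $V$ be the span of the patterns. Given $\Xi$, the law of $Y$ is invariant under conjugation by orthogonal maps that fix $V$ pointwise. Project $\hat V$ on $V^\perp$, and complete the result at random to dimension $P$ if necessary. This gives a uniformly distributed $P$-dimensional subspace of $V^\perp$.

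The projection on $V^\perp$ of the span of an independent standard Gaussian $N\times P$ matrix has the same law. We can therefore construct such a matrix $G$, independent of $\Xi$, for which the two subspaces coincide. Then

$$\hat V\subset\operatorname{span}Z,\qquad Z=[\,\Xi,\ G\,].$$

The rows of $Z$ are independent, isotropic and uniformly sub-Gaussian. By [21, Thm. 4.6.1], w.h.p.

$$\|Z^TZ/N-\mathbb 1\|_{\rm op}\le C\sqrt\alpha\le\tfrac12 . \tag{D2}$$

So $J$ has $P$ eigenvalues of size at least $1/2$, and the others vanish. Also $\|W\|_{\rm op}\le3$ w.h.p. The Davis–Kahan theorem gives

$$\|\hat\Pi\xi^\mu-\xi^\mu\|\le C\eta\quad\text{for all }\mu . \tag{D3}$$

Lemma 1 applies to $Z$, and we use it with $\tau=1/2$.

### 2. The restoring force

**Lemma 3.** *With probability at least $1-Ce^{-P}$, all $\omega\in\mathbb R^{2P}$ with $|\omega|\le\theta$ satisfy*

$$\Big|\frac1NZ^T\psi\big(Z(e_1+\delta\omega)\big)-\epsilon\,\omega\Big|\le C\epsilon\theta^2 . \tag{D4}$$

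*Proof.* For a row $z$ and vectors $a,\omega$ in the unit ball, put

$$X(a,\omega)=(z\cdot a)\,\psi(z_1+\delta\,z\cdot\omega).$$

For common sites, $X=0$ on the Gaussian rows. We must compare the average of $X$ over the rows with $\epsilon\,a\cdot\omega$, uniformly in $|a|\le1$ and $|\omega|\le\theta$.

*Mean.* For all real $t$ we have $|\psi(\pm1+\delta t)-t|\le2t^2$. Given that $z_1$ is binary, it follows that $\mathbb EX=a\cdot\omega+O(\theta^2)$. This case has weight $\epsilon+O(1/N)$.

For scattered entries we must also consider Gaussian $z_1$, with density $\varphi$. Fix the other coordinates. Each of the two pieces of $\psi$ is bounded by $1$, has integral zero, and is supported on an interval of length $4\delta$. The coefficient $1+\delta\omega_1$ of $z_1$ lies in $[3/4,5/4]$. Both $\varphi(x)$ and $x\varphi(x)$ are Lipschitz.

Integrating over $z_1$ first therefore gives $|\mathbb EX|\le C\delta^2$ in this case. Finally, $\delta^2=\epsilon^{4/3}\le\epsilon\theta^2$.

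*Fluctuations.* Put $v=\epsilon^2/\delta^2$. This equals $\delta$ for scattered entries and $\epsilon$ for common sites. Let $\Delta=|a-a'|+|\omega-\omega'|$, and let $E_\omega$ be the event that $z_1+\delta z\cdot\omega$ lies in the support of $\psi$. Since $\psi$ is $1/\delta$-Lipschitz,

$$|X(a,\omega)-X(a',\omega')|\le\big[\,|z\cdot(a-a')|+|z\cdot a'|\,|z\cdot(\omega-\omega')|\,\big]\,\mathbf 1_{E_\omega\cup E_{\omega'}} .$$

The bracket is at most $\Delta(1+|z_1|+T)^2$, where $T\ge0$ depends only on $z_2,\dots,z_{2P}$ and has bounded sub-Gaussian norm.

Given those coordinates, $E_\omega\cup E_{\omega'}$ confines $z_1$ to a set of length at most $C\delta$. For scattered entries, the conditional $k$-th absolute moment of the increment is thus at most

$$\Delta^k\Big[C\delta\sup_x\varphi(x)(1+|x|+T)^{2k}+\epsilon\,(2+T)^{2k}\Big].$$

Since $\epsilon\le\delta$, its expectation is at most $v\,k!\,(C\Delta)^k$. For common sites, the same bound holds on average over the rows, because at most a fraction $\epsilon$ of them contributes.

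We now apply Bernstein's inequality in moment form [22, Thm. 2.10]. The centered row average of the increment exceeds
$$C\Delta\big(\sqrt{vt/N}+t/N\big)$$
in absolute value with probability at most $2e^{-t}$.

The product of the two unit balls has $2^{-j}$-nets of size at most $e^{C(j+1)P}$. Chain along these nets, starting from $X(0,0)=0$ and taking $t=C'(j+1)P$ at level $j$, with $C'$ large. With probability at least $1-Ce^{-P}$, the centered row average of $X$ is then uniformly at most $C(\sqrt{v\alpha}+\alpha)$. By (D1) and $\delta^2\le\epsilon$, this is at most $C\epsilon\theta^2$. ∎

By symmetry and a union bound, (D4) holds w.h.p. for all $P$ patterns at once. We write the rest of the argument for $\xi=\xi^1$ and $\sigma=\sigma^1$.

Suppose $x_t\in\hat V$ and $\|x_t-\xi\|\le\theta\delta/2$. By (D2), $x_t=Z(e_1+\delta\omega)$ with $|\omega|\le\theta$. Let $\Pi_Z=Z(Z^TZ)^{-1}Z^T$. Equations (D1), (D2) and (D4) give

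$$\Pi_Z\psi(x_t)=\epsilon Z(\omega+y),\qquad|y|\le C\theta^2 .$$

Since $\hat\Pi=\hat\Pi\,\Pi_Z$, we obtain $x_{t+1}=\hat\Pi(\xi-\delta Zy)$. With (D3), this gives

$$\|x_{t+1}-\xi\|\le C\theta^2\delta\le\theta\delta/2 .$$

By induction and Lemma 1, any $x_0\in\hat V$ with $\|x_0-\xi\|\le\theta\delta/2$ leads to

$$d(\operatorname{sgn}x_t,\sigma)\le C\theta^2\delta\qquad\text{for all }t\ge1 .$$

Take $r=\theta^{3/2}\delta$. For small $\theta$, the right side is at most $\lambda r$. It remains to check that both starts satisfy $\|x_0-\xi\|\le\theta\delta/2$.

### 3. The initial condition

*Nearest start.* By (D1)–(D3) and Lemma 1, the sign vector of $\hat\Pi\xi$ is within $C\theta^2\delta$ of $\sigma$. If $d(s,\sigma)\le r$, the minimality of $x_0$ gives

$$d(\operatorname{sgn}x_0,\sigma)\le2r+C\theta^2\delta .$$

Write $x_0=Zu$. Lemma 1 gives $\angle(u,e_1)\le Cr$, and (D2) gives $\big||u|-1\big|\le C\sqrt\alpha$. Hence $\|x_0-\xi\|\le C\theta^{3/2}\delta\le\theta\delta/2$.

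*Linear start.* Let $z_i$ be the rows of $Z$. For the random cue, the vectors $s_iz_i$ are independent and uniformly sub-Gaussian. Their average has mean $m_0\bar m\,e_1$, where

$$\bar m=\frac1N\sum_i\mathbb E|\xi_i|\in\big[\sqrt{2/\pi},\,1\big].$$

A union bound over a $1/2$-net of the unit sphere shows that w.h.p. the average is within $C\sqrt\alpha$ of its mean. By (D2) and (D3),

$$\|\hat\Pi s-m_0\bar m\,\xi\|\le C(\sqrt\alpha+\eta).$$

After normalization, (D1) gives $\|x_0-\xi\|\le C\theta^2\delta\le\theta\delta/2$. ∎

## Appendix E: Basins of fixed radius

We prove Theorem 5. Keep $\delta=\epsilon^{2/3}$ and the matrix $Z$ of Appendix D, for which (D2), (D3) and Lemma 1 still hold. Here $o(\cdot)$ refers to $\epsilon\to0$. Note that $\eta+\sqrt\alpha=o(\delta)$.

Let $I=\{x\in\mathbb R:\big||x|-1\big|\le\delta\}$. Let $\mathcal L$ be the set of $x\in\hat V$ with $\|x\|=1$ that have at least a fraction $\gamma(I)+\epsilon/2$ of their entries in $I$. Among the sign vectors of elements of $\mathcal L$, the rule returns the one closest to the cue.

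Any $x\in\hat V$ with $\|x\|=1$ equals $Zu$ for some $u$ with $\big||u|-1\big|\le C\sqrt\alpha$. For a fixed such $u$ and a row $z$, we estimate $h(u)=\mathbb P(z\cdot u\in I)$.

Let $S$ be the set of binary coordinates of $z$, and put $X=|u_S|^2$. Given $S$, the variable $z\cdot u$ is a centered variable of variance $X$ plus an independent Gaussian of variance $|u_{S^c}|^2$. We use three estimates.

- If $X\le1/2$, Taylor expansion of the Gaussian density shows that the conditional probability of $I$ is $\gamma(I)+O(\delta X+\delta\sqrt\alpha)$. The expected error is $o(\epsilon)$.
- Markov's inequality gives $\mathbb P(X>1/2)\le3\epsilon$.
- If $|u_{S^c}|\ge50\delta$, the conditional probability of $I$ is at most $1/25$.

Together they give $h(u)\le C\delta$ and

$$h(u)\le\gamma(I)+\tfrac3{25}\epsilon+o(\epsilon)+\mathbb P\big(|u_{S^c}|<50\delta\big). \tag{E1}$$

Suppose $u$ has squared norm at least $2(50\delta)^2$ outside its largest coordinate. Then its coordinates can be split into two groups, each of squared norm at least $2(50\delta)^2$. The event in (E1) requires $S$ to carry more than half the squared norm of each group. By Markov's inequality and independence, this has probability at most $(2\epsilon)^2$.

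Otherwise $u$ is within $C\delta$ of some $\pm e_j$. If $j>P$, then $j\notin S$ and the event in (E1) is impossible. We conclude that

$$h(u)\le\gamma(I)+\epsilon/4\quad\text{unless }|u\mp e_\mu|\le C\delta\text{ for some }\mu\le P. \tag{E2}$$

Next, the normalized vector $\hat\Pi\xi^\mu$ corresponds to a $u$ with $|u-e_\mu|\le C(\eta+\sqrt\alpha)=o(\delta)$. Fix any $u$ this close to $e_\mu$. Given $\mu\in S$, Chebyshev's inequality puts $z\cdot u$ in $I$ with probability $1-o(1)$. Given $\mu\notin S$, the first estimate above applies. Hence

$$h(u)\ge\gamma(I)+3\epsilon/4 . \tag{E3}$$

For small $\epsilon$, the load assumption gives $\alpha\ln(1/\alpha)\le2c\,\epsilon^{4/3}$. By (A1), w.h.p. the empirical fractions differ from $h(u)$ by at most $C\sqrt c\,\epsilon$, uniformly in $u$. This is less than $\epsilon/4$ for small $c$.

By (E2), (E3) and Lemma 1, every sign vector from $\mathcal L$ is then within $C\delta$ of some $\pm\sigma^\mu$, and every $\sigma^\mu$ has one within $C\delta$. The mutual distances of the $\pm\sigma^\mu$ are asymptotically at least $1/2$. Since $r<1/4$, for small $\epsilon$ the rule maps every cue within $r$ of $\sigma^\mu$ to within $C\delta$ of $\sigma^\mu$. ∎
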